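# A Symmetry Perspective on the Separation of Vector, Product, and Scalar Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector quantization adapts to the dimension of the source, while product and scalar quantization can fail to do so. Fang, Mou, Yuan, Kong, and Rudner recently made this separation quantitative. They exhibited a source on a line for which every product quantizer with $M$ blocks and $K$ codewords has distortion at least $\frac M4K^{-2/M}$. We give a simpler proof of their theorem, with the same constants and for every $K$. In place of solving the scalar quantization problem, we use the fact that the second of two independent samples has no larger error than the first with probability at least one half. The lower bound then needs no Voronoi cells, optimal reconstruction points, moment integrals, or orthogonal projections. The same comparison also sharpens their upper bound by a factor equal to the intrinsic dimension.

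## 1 Introduction

Vector quantization (VQ) [GG92], product quantization (PQ) [JDS11], and scalar quantization (SQ) [GN98] spend a fixed coding budget under increasingly restrictive constraints. Motivated by visual tokenization, Fang et al. [Fan+26] measured what these constraints cost. Their main theoretical result is their Proposition 4, which their Appendix D singles out. It shows that VQ attains distortion $O(K^{-2/r})$ on bounded sources in an $r$-dimensional subspace, whereas PQ can be held to order $K^{-2/M}$ even when $r=1$.

In this paper, we derive the separation by drawing one additional sample.

First, we simplify the lower bound, which is the substantial half of the theorem. Let $\Delta$ be the distance from a uniform point of $[-1,1]$ to a set of $n$ numbers, and let $\Delta'$ be an independent copy. Symmetry and the union bound give
$$
\tfrac12\le \Pr(\Delta'\le\Delta)\le n\,\mathbb E\Delta .
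$$
Applying this to one coordinate in each block, squaring, and using the AM–GM inequality yields exactly $\frac M4K^{-2/M}$.

Second, we revisit the upper bound. Its original proof is a short grid construction, which we keep for the theorem as stated. Comparing a random codebook with one additional codeword gives a stronger bound.

Our contributions are the following:

1. **We prove the VQ–PQ–SQ separation at full strength without analyzing quantization cells.** The complete proof is Appendix A, and it relies on no other result about quantization.
2. **We improve the VQ bound from $4drK^{-2/r}$ to $4dK^{-2/r}$ in ambient dimension $d$.** This is optimal up to a universal constant.

For completeness, we also derive the worst-case and codebook-utilization results of [Fan+26] by short classical arguments.

## 2 Background

Let $X\sim P$ be a random vector in $\mathbb R^d$. A codebook is a finite nonempty set $\phi\subset\mathbb R^d$. Under nearest-neighbor encoding, its distortion is
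$$
\mathcal E(P,\phi)=\mathbb E\big[\operatorname{dist}(X,\phi)^2\big],
\qquad
\operatorname{dist}(x,\phi)=\min_{c\in\phi}\|x-c\|_2 .
$$
We write $\mathcal P$ for the probability distributions on $[-1,1]^d$. Throughout, $K$ is a positive integer.

### 2.1 Vector Quantization

VQ restricts only the size of the codebook:
$$
\mathcal E^*_{\rm VQ}(P,K)=\inf_{|\phi|\le K}\mathcal E(P,\phi).
$$

### 2.2 Product Quantization

PQ divides the coordinates into $M$ nonempty blocks, of sizes $d_1,\dots,d_M$. It allows the codebooks
$$
\phi=\phi_1\times\dots\times\phi_M,\qquad
\phi_m\subset\mathbb R^{d_m},\qquad |\phi_m|=n_m,\qquad \prod_{m=1}^M n_m\le K .
$$
The infimum of their distortions is $\mathcal E^*_{\rm PQ}(P,K,M)$. Our bounds hold for every division into blocks, so the division may be either fixed or optimized.

### 2.3 Scalar Quantization

SQ puts each coordinate in its own block, so $\mathcal E^*_{\rm SQ}(P,K)=\mathcal E^*_{\rm PQ}(P,K,d)$. Inclusion of the three families gives $\mathcal E^*_{\rm VQ}\le\mathcal E^*_{\rm PQ}\le\mathcal E^*_{\rm SQ}$.

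## 3 Toward a Direct Proof of the Separation

The lower bound in [Fan+26, Appendix C] passes through the exact optimal distortion of a uniform scalar source. That argument:

1. decomposes the interval into Voronoi cells;
2. moves each reconstruction point to the midpoint of its cell;
3. integrates the squared error over each cell;
4. minimizes the resulting sum of cubed lengths by convexity;
5. transfers the result to each block by orthogonally projecting its codebook onto a line.

AM–GM then combines the blocks.

These steps establish the sharp scalar bound $1/(3n^2)$, which is then weakened to $1/(4n^2)$. This raises two questions. **(Q1)** Can the constant $1/4$ be reached directly, without these five steps? **(Q2)** Does a direct argument also say something about VQ? The next section answers both.

## 4 A Symmetry Perspective

### 4.1 Separation of VQ, PQ, and SQ

The following is [Fan+26, Proposition 4], with $r$ in place of $d_{\rm eff}$. The original assumes $K\ge2^r$ in (a) and $K\ge2^d$ in (b). Neither restriction is needed.

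**Proposition 1.** *Let $K\ge1$.*

*(a) If $P\in\mathcal P$ is supported in a linear subspace of dimension $r\ge1$, then*
$$
\mathcal E^*_{\rm VQ}(P,K)\le 4dr\,K^{-2/r}.
$$

*(b) Let $P$ be the law of $X=(A,\dots,A)$, where $A$ is uniform on $[-1,1]$. Then $P\in\mathcal P$ is supported in a one-dimensional linear subspace, and for every $1\le M\le d$,*
$$
\mathcal E^*_{\rm PQ}(P,K,M)\ge\frac M4K^{-2/M},
\qquad
\mathcal E^*_{\rm SQ}(P,K)\ge\frac d4K^{-2/d}.
$$

Appendix A contains the proof. It replaces steps 1–4 with a comparison of two samples, and avoids step 5 by reading only one coordinate per block.

### 4.2 A Sharper Bound for VQ

For the lower bound we draw one additional source sample. Drawing one additional codeword improves the upper bound.

**Proposition 2.** *Let $1\le r\le d$ and $K\ge1$. Let $\mathcal P_r$ consist of the distributions in $\mathcal P$ that are supported in some $r$-dimensional linear subspace. Then*
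$$
\frac{d}{\pi e}K^{-2/r}\le\sup_{P\in\mathcal P_r}\mathcal E^*_{\rm VQ}(P,K)\le4d\,K^{-2/r}.
$$

Appendix B contains the proof. Up to a universal constant, the intrinsic dimension therefore affects worst-case distortion only through the exponent.

### 4.3 Worst-Case Distortion and Codebook Utilization

Two supporting results accompany the separation in [Fan+26]. The first is their Proposition 3, which we obtain with $2/(\pi e)>0.23$ in place of $1/8$.

**Proposition 3.** *For every $K\ge1$,*
$$
\frac{2d}{\pi e}K^{-2/d}\le\sup_{P\in\mathcal P}\mathcal E^*_{\rm VQ}(P,K)\le\sup_{P\in\mathcal P}\mathcal E^*_{\rm SQ}(P,K)\le4d\,K^{-2/d}.
$$

The second is their Proposition 2, which holds without their splittability assumption. For a square-integrable source $X$ and a measurable encoder $f:\mathbb R^d\to\{1,\dots,K\}$, put
$$
\mathcal E(f)=\min_{\hat x:\{1,\dots,K\}\to\mathbb R^d}\mathbb E\|X-\hat x(f(X))\|_2^2 .
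$$
We say that $f$ has *full utilization* if $f(X)$ takes each of its $K$ values with positive probability.

**Proposition 4.** *(a) If $f$ minimizes $\mathcal E$ and $\mathcal E(f)>0$, then $f$ has full utilization. (b) An encoder with full utilization need not minimize $\mathcal E$.*

The proofs are in Appendices C and D.

## 5 Conclusion

The lower bound separating PQ and SQ from VQ does not require knowing what a good quantizer looks like. Comparing two samples shows that a block with $n$ codewords has mean error at least $1/(2n)$, and AM–GM accounts for every allocation of the budget among blocks. Comparing $K+1$ codewords gives the worst-case VQ distortion on a subspace up to a universal constant.

## Appendix A: Proof of Proposition 1

**Part (a).** We use the grid of [Fan+26]. Identify the subspace with $\mathbb R^r$ by a linear isometry. Since $\|X\|_2\le\sqrt d$, the source lies in $[-\sqrt d,\sqrt d]^r$. Cut this cube into $n^r\le K$ equal cubes, where $n=\lfloor K^{1/r}\rfloor\ge K^{1/r}/2$. Their centers form a codebook with squared error at most $rd/n^2\le4drK^{-2/r}$.

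**Part (b).** Fix a product codebook $\phi$ with $\prod_m n_m\le K$. Choose one coordinate in block $m$, and let $\Delta_m$ be the distance from $A$ to the at most $n_m$ values that codewords take in that coordinate. Every coordinate of $X$ equals $A$, so
$$
\operatorname{dist}(X,\phi)^2\ge\sum_{m=1}^M\Delta_m^2 .
$$

The variable $A$ lies within distance $t\ge0$ of any given number with probability at most $t$. Hence $\Pr(\Delta_m\le t)\le n_mt$. If $\Delta_m'$ is an independent copy of $\Delta_m$, then
$$
\frac12\le\Pr(\Delta_m'\le\Delta_m)\le n_m\,\mathbb E\Delta_m . \tag{A.1}
$$
The first inequality holds by symmetry, and the second by conditioning on $\Delta_m$.

Using $\mathbb E[\Delta_m^2]\ge(\mathbb E\Delta_m)^2$, then (A.1), then AM–GM, we obtain
$$
\mathcal E(P,\phi)\ \ge\ \sum_{m=1}^M(\mathbb E\Delta_m)^2\ \ge\ \frac14\sum_{m=1}^M n_m^{-2}\ \ge\ \frac M4\Big(\prod_{m=1}^M n_m\Big)^{-2/M}\ \ge\ \frac M4K^{-2/M}.
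$$
This proves the PQ bound, and $M=d$ gives the SQ bound. ∎

## Appendix B: Proof of Proposition 2

**Upper bound.** For $r=1$ this is Proposition 1(a), so assume $r\ge2$. Let $L$ be the supporting subspace and put $B=L\cap[-1,1]^d$. This is a convex body in $L$ of diameter at most $D=2\sqrt d$.

Draw $Z_0,\dots,Z_K$ independently and uniformly from $B$, and take $\phi=\{Z_1,\dots,Z_K\}$. Fix $x\in B$ and put $\rho=\operatorname{dist}(x,\phi)\le D$. For $0\le t\le D$, the set $x+(t/D)(B-x)$ lies in $B$ and within distance $t$ of $x$. Therefore
$$
\Pr(\|x-Z_0\|_2\le t)\ge(t/D)^r .
$$
Each of the $K+1$ points is equally likely to be nearest to $x$, and ties have probability zero. Conditioning on $\rho$ gives
$$
\frac1{K+1}=\Pr(\|x-Z_0\|_2\le\rho)\ge\mathbb E\big[(\rho/D)^r\big].
$$
Since $r\ge2$, Jensen's inequality yields $\mathbb E[\rho^2]\le D^2(K+1)^{-2/r}$. Averaging over $x\sim P$ shows that the expected distortion of $\phi$ is at most $4dK^{-2/r}$. Some realization of $\phi$ does at least as well.

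**Lower bound.** Let $U$ be uniform on $[-1,1]^r$. Form $X$ by concatenating $q=\lfloor d/r\rfloor\ge d/(2r)$ copies of $U$ and padding with zeros. Its law belongs to $\mathcal P_r$.

A codebook of size at most $K$ has at most $K$ restrictions to the coordinates of each copy. Inequality (C.1) below, applied in dimension $r$, therefore bounds its distortion from below by
$$
q\cdot\frac{2r}{\pi e}K^{-2/r}\ge\frac d{\pi e}K^{-2/r}. \qquad ∎
$$

## Appendix C: Proof of Proposition 3

Let $P$ be uniform on $[-1,1]^d$ and let $|\phi|\le K$. For $\lambda>0$, Jensen's inequality and the Gaussian integral give
$$
e^{-\lambda\mathcal E(P,\phi)}\le\mathbb E\,e^{-\lambda\operatorname{dist}(X,\phi)^2}\le\sum_{c\in\phi}\mathbb E\,e^{-\lambda\|X-c\|_2^2}\le K2^{-d}(\pi/\lambda)^{d/2}.
$$
At $\lambda=\pi eK^{2/d}/4$ the right side equals $e^{-d/2}$. Thus
$$
\mathcal E(P,\phi)\ge\frac d{2\lambda}=\frac{2d}{\pi e}K^{-2/d}. \tag{C.1}
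$$

The middle inequality of the proposition holds because SQ is a subfamily of VQ. For the last, cut $[-1,1]^d$ into $n^d$ equal cubes, where $n=\lfloor K^{1/d}\rfloor$. Their centers form an SQ codebook with squared error at most $d/n^2\le4dK^{-2/d}$. ∎

## Appendix D: Proof of Proposition 4

**Part (a).** Let $Y=\hat x(f(X))$ be an optimal reconstruction. Since $\mathcal E(f)>0$, the event $X\ne Y$ has positive probability. It is covered by the countably many events
$$
G_q=\{\|X-q\|_2<\|X-Y\|_2\},\qquad q\in\mathbb Q^d,
$$
so some $G_q$ has positive probability. If an index had probability zero, we could use that index on $G_q$ and decode it as $q$. This would strictly decrease the distortion, contradicting minimality.

**Part (b).** Take $X$ uniform on $[-1,1]$ and $K=2$. Encoding whether $|X|\le1/2$ uses both indices. Both conditional means are zero, so its distortion is $1/3$. Encoding the sign of $X$ has distortion $1/12$. ∎

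## Appendix E: Relationship to Earlier Quantization Theory

Proposition 1 is due to Fang et al. [Fan+26], whose proof is the only earlier one we know. We retain their diagonal source, their grid, and their use of AM–GM across blocks. Our contribution is to replace the five steps of Section 3 with (A.1).

Bounding quantization error through the probabilities of small balls is classical. See Graf and Luschgy [GL00, Section 12] and the general treatment by Riegler, Koliander, and Bölcskei [RKB21], which are the closest earlier methods. Such estimates are usually converted to moment bounds by integrating a tail probability. Here that would give $\mathbb E[\Delta^2]\ge\int_0^{1/n}2t(1-nt)\,dt=1/(3n^2)$. The comparison (A.1) dispenses with both the tail formula and the integral. The inequality $\Pr(\Delta'\le\Delta)\ge1/2$ is itself folklore.

The ingredients of Appendix B also have precedents. Random codebooks go back to Shannon and Zador [Sha59, Zad82]. Elkayam and Feder [EF20] analyze them through the probability that a fresh codeword beats a given one. Exchangeability followed by Jensen's inequality is familiar from nearest-neighbor estimates [BD15], and [RKB21] derives upper bounds from small-ball conditions in general spaces. For Proposition 2 we claim only the short derivation and the improvement over [Fan+26].

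Inequality (C.1) is the Shannon lower bound [Sha59] for the cube, written without entropy. Full utilization by optimal quantizers is also classical [GL00, Section 4]. We claim no novelty for Appendices C and D.

## Appendix F: Limitations

The simplification of Proposition 1 lies in its lower bounds. Appendix B strengthens the upper bound but is longer than the grid argument.

The comparison (A.1) gives the constant $1/4$ stated in the theorem. It does not recover the sharp scalar constant $1/3$ that appears inside the original proof.

As in [Fan+26], all results concern squared Euclidean error at a fixed codebook size, and PQ blocks are sets of coordinates. A rotation adapted to the source would align the diagonal example with an axis and remove its separation.
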